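# Iteration Complexity of Support Reduction for Convex Least Squares: Exponential Lower Bounds and a Two-Point Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support reduction algorithm is expected to be fast whenever the estimator it computes has few support points. We show that this fails in the worst case. For gridded least squares estimation of a convex hazard, there are large samples on which the algorithm needs $2^L$ iterations, although no iterate has more than $4L+1$ support points. For ordinary convex regression with $n=32L+2$ observations on an irregular design, it can also need $2^L$ iterations. We then replace the choice of one new point by a more expensive step, which exchanges blocks of the mixing measure for two points. If the estimator has $K\ge1$ support points, the new algorithm reaches relative accuracy $\varepsilon$ in $O(K\log(1/\varepsilon))$ iterations. The constant is absolute for the least squares hazard estimator, with any grid or none, and for regression on an equally spaced design.

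*Key words and phrases.* convex hazard rate, convex regression, support reduction, active set method, vertex exchange, rate of convergence.

## 1. Introduction

Let $\mathbb H_n$ be the empirical cumulative hazard function of lifetimes $X_1,\dots,X_n$, and fix $T>0$. The least squares estimator (LSE) of a convex hazard minimizes

$$\varphi(h)=\frac12\int_0^T h^2\,dt-\int_0^T h\,d\mathbb H_n \tag{1.1}$$

over nonnegative convex functions. Jankowski and Wellner [JW] compute it by a bisection search over the antimode $a$. For each trial value of $a$ they minimize (1.1) over the functions

$$h(t)=\alpha+\int(\tau-t)_+\,d\nu(\tau)+\int(t-\eta)_+\,d\mu(\eta), \tag{1.2}$$

where $\alpha\ge0$, and $\nu$ and $\mu$ are positive measures on $(0,a]$ and $[a,T)$.

This inner problem is solved by the support reduction algorithm of Groeneboom, Jongbloed and Wellner [GJW]. Each iteration adds the basis function with the most negative directional derivative, refits, and deletes support points as needed to keep the mixing measure positive. The reason given in [JW] for using this method is that the estimator usually has few support points. They prove convergence, but give no bound on the number of iterations. We ask whether the size of the support controls that number.

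For the algorithm as it stands, the answer is no. With a gridded search, the number of iterations for (1.1) can be exponential in the largest support ever encountered (Theorem 2.1). In unweighted convex regression, it can be exponential in the sample size (Theorem 2.2).

The answer becomes yes if the selection step is changed. Suppose that each iteration removes a contiguous part of the mixing measure on either side of $a$ and adds two points, nearly in the best way possible. Then the excess of the criterion over its value at *any* function of the form (1.2) with $K$ support points contracts by the factor $1-c/(K+1)$ (Theorem 3.1). For (1.1), the constant $c$ is absolute. It does not depend on the data, the grid, the spacing of the support points or their masses.

Exponential lower bounds for general problems are known for two closely related methods, those of Wolfe [Wol] and of Lawson and Hanson [LH]. De Loera, Haddock and Rademacher [DHR] treated Wolfe's method with the minimum norm insertion rule. Disser and Mosis [DM] recently obtained lower bounds for its usual rule and for the Lawson–Hanson algorithm. In those constructions the generating vectors are at the designer's disposal, whereas here they must be hinge functions. Our use of a nearly triangular system goes back to Murty [Mur] and Fathi [Fat].

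Earlier geometric rates for methods of this type involve quantities which are not controlled here. The rate in [LJ] depends on the pyramidal width of a polytope, and hence on the grid. The gridless rates in [FGW, BCFW] are asymptotic and assume a nondegenerate solution. The bound in [SSZ] has a form similar to ours, but requires restricted strong convexity, which degenerates when basis functions are nearly collinear. To our knowledge, neither the lower bounds nor the uniform rate below were known for convex estimation.

All our results concern least squares criteria. We do not treat the maximum likelihood estimator. The lower bounds use specially constructed data, and do not contradict the good performance seen in simulations.

Section 2 contains the lower bounds and Section 3 the exchange algorithm. Two examples in Section 4 show that the order of the contraction factor is optimal, and that steps adding one point cannot achieve it. Proofs are in the Appendix.

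## 2. The Support Reduction Algorithm

### 2.1. The algorithm

Let $\Theta\subseteq[0,T]$ contain $0$, $a$ and $T$. It may be a finite grid or the whole interval. The basis functions are

$$e_0=1,\qquad e_{1,\tau}(t)=(\tau-t)_+,\qquad e_{2,\eta}(t)=(t-\eta)_+,$$

with $\tau\in\Theta\cap(0,a]$ and $\eta\in\Theta\cap[a,T)$. They are linearly independent. Let $V$ be their span, and $\mathcal K$ the cone of their finite nonnegative combinations.

The *support* of a function in $V$ is the set of basis functions with nonzero coefficient. In particular, $e_0$ counts as a support point. We call $h\in\mathcal K$ *stationary* if it minimizes $\varphi$ over the span of its support. The derivative of $\varphi$ at $h$ in the direction $v$ is written $\nabla\varphi(h)[v]$.

**SUPPORT REDUCTION ALGORITHM.**

**STEP 0.** Set $h=\mathbb H_n(T)/T$.

**WHILE** $\nabla\varphi(h)[e]<0$ for some basis function $e$, **REPEAT 1–2:**

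**STEP 1.** Choose $e$ to minimize $\nabla\varphi(h)[e]$. Let $S$ consist of $e$ and the support of $h$.

**STEP 2.** Let $h^S$ minimize $\varphi$ over the span of $S$. If $h^S\in\mathcal K$, set $h=h^S$. Otherwise move $h$ towards $h^S$ as far as $\mathcal K$ allows, delete from $S$ an element whose coefficient is about to become negative, and repeat Step 2.

An iteration is one pass through Steps 1 and 2, and ties may be broken arbitrarily. The iterates $h_0,h_1,\dots$ are stationary. *Simar's variant* [Sim, GJW] replaces Step 2 by exact minimization over the cone generated by $S$.

### 2.2. Two lower bounds

**Theorem 2.1.** *There is an integer $R>1$ with the following property. Let $L\ge1$ and $a=T$, and let $\Theta$ be a finite grid containing $TR^{j-8L}$ for $j=1,\dots,4L$. For every sufficiently large $n$, there is a sample of size $n$ for which the minimizer $\tilde h$ of (1.1) over $\mathcal K$ and all iterates have at most $4L+1$ support points, and*

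$$\varphi(h_k)-\varphi(\tilde h)\ \ge\ R^{-5L}\{\varphi(h_0)-\varphi(\tilde h)\}>0\qquad\text{for all }k<2^L.$$

*The same holds for Simar's variant.*

With the smallest such grid, the number of iterations is exponential in the grid size. With the uniform grid of $M=R^{8L}$ cells, it is at least a fixed power of $M$, while the supports have size $O(\log M)$. In both cases, relative accuracy $\varepsilon=R^{-5L}/2$ requires of order $\varepsilon^{-c}$ iterations or more, for an absolute $c>0$. The value $a=T$ is among the first five tried by the bisection in [JW].

In convex regression the criterion is $\frac12\sum_{i=1}^n\{y_i-f(x_i)\}^2$. The basis functions are the hinges $(x-\theta)_+$ at the interior design values $\theta$. An unconstrained affine part is always included, and the algorithm starts from the least squares line. Up to the scaling of the basis functions, this is the hinge algorithm of [Mey].

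**Theorem 2.2.** *For every $L\ge1$ there is a regression data set with $n=32L+2$ observations, some at repeated design values, on which the support reduction algorithm takes at least $2^L$ iterations. The same holds for Simar's variant. It also holds if Step 1 divides each derivative by the Euclidean norm of the vector $((x_i-\theta)_+)_{i\le n}$.*

The last rule is the alternative directional derivative of [GJW]. Stopping at a fixed positive tolerance for the derivative does not help in either theorem. Rescaling the time axis, or the responses, multiplies all the relevant derivatives by any desired constant.

### 2.3. Some technical results

Both theorems reduce to one abstract problem. Consider a strictly convex quadratic on $[0,\infty)^N$, and let $d_j(z)$ be a fixed positive multiple of its $j$th partial derivative. We run either version of the algorithm from $z=0$, choosing in Step 1 an index which minimizes $\pi_jd_j(z)$. Here $\pi_1,\dots,\pi_N$ are fixed positive weights.

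**Lemma 2.3.** *Suppose that $j$ is chosen at an iterate with support $S$. Then a continuous path in $[0,\infty)^N$ leads to the next iterate, along which*

1. *the coordinates outside $S\cup\{j\}$ vanish;*
2. *$d_i\le0$ whenever $z_i>0$;*
3. *for $i\in S$, $d_i=0$ up to and including the first time that $z_i=0$.*

*At the next iterate, $z_j>0$ and $d_i=0$ on the support. The algorithm terminates.*

Now let $N=4L$. Divide the indices into $L$ *levels*, writing $(l,r)=4(l-1)+r$ for $r=1,\dots,4$. Put

$$\lambda_l=3^{1-l},\qquad b_l=21\sum_{i<l}\lambda_i,\qquad c_{(l,1)}=c_{(l,3)}=b_l+12\lambda_l,\qquad c_{(l,2)}=c_{(l,4)}=b_l+20\lambda_l.$$

With $\sigma_j=\sum_{i<j}z_i$, assume that for $z\ge0$

$$d_j(z)=\sigma_j+\tfrac23z_j-c_j+\rho_j(z),\qquad |\rho_j(z)|\le\delta\sum_i2^{-|i-j|}z_i,\qquad \pi_j\le\delta\pi_{j+1}. \tag{2.1}$$

**Proposition 2.4.** *There is an absolute $\delta\in(0,1)$ such that, under (2.1), the algorithm takes at least $2^L$ iterations. Each of its first $2^L$ iterates has $\min_jd_j\le-\lambda_L$, and every iterate has $\max_jz_j\le49$.*

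To see the mechanism, ignore $\rho_j$ and follow the first level. Later indices have priority, so this level passes through the following states.

| support | $\emptyset$ | $\{4\}$ | $\{3,4\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|---|
| total mass | $0$ | $30$ | $18+3$ | $30$ | $18+3$ |

The thresholds $c_j$ of the second level lie strictly between $21$ and $30$. That level is therefore emptied whenever the total is $30$, and must be rebuilt when the total falls to $21$. Each level forces two runs of the next.

To control the errors, call $z\ge0$ *$l$-regular* if two conditions hold. First, $d_j\le0$ whenever $z_j>0$. Second, in each level before $l$, we have $d_j=0$ on one of the pairs $\{1,2\},\{3,4\}$, and $z_j=0$ on the other pair. For $j$ in level $i$, put $\lambda(j)=\lambda_{\min(i,l)}$.

**Lemma 2.5.** *Assume (2.1) with $\delta$ sufficiently small, and let $z$ be $l$-regular. Then, with absolute implied constants,*

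$$z_j\le49\lambda(j),\qquad \rho_j=O(\delta)\lambda(j),\qquad \sigma_{(i,1)}=b_i+O(\delta)\lambda_i\quad(i\le l).$$

*In each level $i<l$, the pair on which $d_j=0$ has masses $(18+O(\delta))\lambda_i$ and $(3+O(\delta))\lambda_i$.*

## 3. The Exchange Algorithm

We now allow any criterion

$$\varphi(h)=\tfrac12\|h\|^2-\Lambda(h),\qquad \|h\|^2=\int h^2\,dw,$$

where $\Lambda$ is linear on $V$ and $w$ is a finite measure on $[0,T]$. We assume that there is a constant $\kappa$ such that, for every nondegenerate closed interval $J$ with endpoints in $\Theta$ and every affine $f$,

$$w(J)>0\qquad\text{and}\qquad w(J)\max_J|f|\le\kappa\int_J|f|\,dw. \tag{3.1}$$

Lebesgue measure satisfies (3.1) with $\kappa=4$. Indeed, we may take $J=[0,1]$ and $f(0)=1=\max_J|f|$. Then $|f(t)|\ge(1-2t)_+$, and this function has mean $1/4$. By convexity its mean over equally spaced points, endpoints included, is also at least $1/4$. Thus $\kappa=4$ also serves for an equally spaced regression design. For an arbitrary design with $n$ observations, $\kappa=n$ serves.

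In regression, $\Theta$ is the set of design values and we take $a=T$. This loses nothing, since adding a suitable affine function to the responses makes the fit positive and decreasing without changing its knots or residuals.

### 3.1. Block exchange: minimizing $\varphi(h)$ over $\mathcal K$

A *block* of a measure $\nu$ is a measure $\gamma$ with $0\le\gamma\le\nu$ which, for some $s\le s'$, vanishes outside $[s,s']$ and agrees with $\nu$ on $(s,s')$. An *exchange* of the function (1.2) is any function obtained from it by the following operations:

- subtract a block from $\nu$ and a block from $\mu$;
- add nonnegative multiples of at most two nonconstant basis functions;
- replace $\alpha$ by any nonnegative number.

This extends the vertex exchange step of Böhning [Böh], which transfers mass from one old point to one new point.

**EXCHANGE ALGORITHM.**

**STEP 0.** Choose a stationary $h\in\mathcal K$, such as the best nonnegative constant.

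**REPEAT 1–2:**

**STEP 1.** Replace $h$ by an exchange which lowers $\varphi$ by at least half the supremum of the decreases over all exchanges.

**STEP 2.** Let $S$ be the support of $h$, and apply Step 2 of the support reduction algorithm.

**Theorem 3.1.** *Assume (3.1), and suppose that $\varphi$ is bounded below on $\mathcal K$. For every $g\in\mathcal K$ with at most $K$ support points, the iterates of the exchange algorithm satisfy*

$$\varphi(h_{k+1})-\varphi(g)\le\left(1-\frac{1}{2^{14}\kappa^4(K+1)}\right)\{\varphi(h_k)-\varphi(g)\}_+,\qquad k\ge0.$$

The algorithm does not use $K$, so the bound holds for all $g$ at once. In particular, if the minimizer of (1.1) over $\mathcal K$ has $K$ support points, relative accuracy $\varepsilon$ is reached within

$$\lceil 2^{22}(K+1)\log(1/\varepsilon)\rceil$$

iterations, whatever the data and the set $\Theta$. On the samples of Theorem 2.1, $O(L^2)$ exchanges achieve an accuracy for which the original algorithm needs $2^L$ iterations. We have not tried to optimize the constants.

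#### 3.1.1. Practical considerations

An exchange costs more to find than a single support point. Suppose that the grid has $M$ cells and the current support has size $m$. There are $O(M^2(m+1)^4)$ choices of the two new points and the ends of the blocks, or $O(M^2(m+1)^2)$ when $a\in\{0,T\}$. Each choice leaves a convex quadratic problem with box constraints in at most seven variables: four end masses, two new masses, and $\alpha$.

The work in Step 2 is small. An iteration adds at most three elements to the support, and each repetition of Step 2 deletes one. Starting from a constant, $k$ iterations therefore require at most $4k+1$ least squares fits. Theorem 3.1 bounds the number of iterations and fits, and we make no claim about running time on typical data.

### 3.2. Some technical results

A sum $u=\sum_rv_r$ in $V$ is *conformal* if no basis function has a positive coefficient in one term and a negative coefficient in another. If $g,h\in\mathcal K$ and $g-h=\sum_rv_r$ is conformal, then

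$$h+\lambda v_r\in\mathcal K\qquad\text{for every }r\text{ and }0\le\lambda\le1. \tag{3.2}$$

Conformal decompositions go back to Rockafellar [Roc], and are a standard source of geometric rates in linear programming (see [DHL]). Here we need one with few terms, whose norms are also controlled.

A *tent* equals $1$ on its *top*, decreases linearly to $0$ at a *foot* on each side, and vanishes beyond its feet. All its breakpoints lie in $\Theta$. There is no left foot if the top contains $0$, and no right foot if it contains $T$. We use three types.

- A *left* tent has a one-point top, and its right foot is at most $a$.
- A *right* tent has a one-point top, and its left foot is at least $a$.
- A *central* tent has as its top a closed interval containing $a$, possibly a single point.

Left and right tents are called *lateral*. A tent has positive coefficients at its feet and negative coefficients at the ends of its top, where we ignore the zero functions $e_{1,0}$ and $e_{2,T}$. Its coefficient at $e_0$ is $1$ if it is central and $0$ otherwise.

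**Lemma 3.2.** *Under (3.1), every $u\in V$ is a conformal sum $\sum_r\beta_rB_r$ of real multiples of tents such that*

$$\Big\|\sum_r|\beta_r|B_r\Big\|\le8\kappa\|u\|.$$

A *bump* is a positive combination of tents of one type with the same feet. For lateral tents with two feet, we also require all the tops to lie in the same closed half of the interval between the feet. A *dip* is a negative combination of tents of one type with the same top.

**Lemma 3.3.** *Assume (3.1), and let $u\in V$ have at most $K$ positive coefficients. Then $u$ is a conformal sum of at most $7K+5$ bumps and dips $v_r$, with*

$$\sum_r\|v_r\|^2\le64\kappa^2\|u\|^2.$$

The number of negative coefficients plays no role. This is why the size of the current support does not appear in Theorem 3.1. The last lemma turns bumps and dips into exchanges.

**Lemma 3.4.** *Assume (3.1). Let $h$ be stationary, and let $v$ be a bump or dip with $h+v\in\mathcal K$. Then some exchange $\bar h$ of $h$ satisfies*

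$$\varphi(h)-\varphi(\bar h)\ge-\nabla\varphi(h)[v]-8\kappa^2\|v\|^2.$$

## 4. Examples

In both examples $w$ is Lebesgue measure, $\Theta=[0,T]$, $a=T$, and $\Lambda(h)=\langle g,h\rangle$ for some $g\in\mathcal K$. Thus $g$ is the minimizer, and $\varphi(h)-\varphi(g)=\frac12\|h-g\|^2$.

### 4.1. The factor $K$ is needed

Let $T=1$ and $g=\sum_{i=1}^Ke_{1,4^{-i}}/\|e_{1,4^{-i}}\|$. The summands are nonnegative, so $\varphi(g)\le-K/2$.

We have $g(t)\le2\sqrt3\,t^{-1/2}$, which gives $\langle g,e\rangle\le8\|e\|$ for every basis function $e$. If $h=\sum_e\beta_ee\in\mathcal K$ has $m$ support points, then

$$\langle g,h\rangle\le8\sum_e\beta_e\|e\|\le8\sqrt m\,\|h\|,$$

and hence $\varphi(h)\ge-32m$. Halving the excess of the best constant requires $\varphi(h)\le-K/4$, and so $m\ge K/128$. Any method which adds a bounded number of points per iteration therefore needs of order $K$ iterations to do so.

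### 4.2. One new point is not enough

Let $T=2$ and

$$g=e_0+e_{1,2}+\tfrac12(e_{1,1-s}+e_{1,1+s})=e_0+e_{1,2}+e_{1,1}+b.$$

Here $b$ is a triangle of height $s/2$ on $[1-s,1+s]$, so $\|b\|^2=s^3/6$ and $\int b=s^2/2$. Let $h$ be the projection of $g$ onto the span of $e_0,e_{1,1},e_{1,2}$. For small $s$ it lies in $\mathcal K$ and is stationary.

Suppose that $v\in V$ has kinks only at $1$ and at one other interior point. Then $|v|\le C\|v\|$ on $[3/4,5/4]$, with $C$ absolute. This holds on linear pieces of length at least $1/2$, and any shorter piece meeting $[3/4,5/4]$ lies between two such pieces. Consequently, the projection of $b$ onto any space obtained by adding one basis function has norm $O(s^2)$.

It follows that $\varphi(h)-\varphi(g)\sim s^3/12$, whereas adding any one point and refitting lowers $\varphi$ by $O(s^4)$. The estimator has only four support points, yet no one-point step contracts the excess by a factor bounded away from $1$.

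## Appendix

**Proof of Lemma 2.3.** Follow the segments traced in Step 2. Initially $d_i=0$ on $S$ and $d_j<0$. Each segment heads towards a point at which $d_i=0$ for all indices not yet deleted. Since $d_i$ is affine, properties 1–3 follow.

The unconstrained minimizer on $S\cup\{j\}$ has a positive $j$th coordinate, because $d_j<0$ and $d_i=0$ on $S$. The first segment therefore has positive length. The criterion strictly decreases along it and never increases afterwards. The old iterate was optimal among all vectors supported in $S$, so the new one has $z_j>0$. No support can recur, and so the algorithm terminates.

An iteration of Simar's variant is obtained by continuing with support reduction iterations restricted to $S\cup\{j\}$ until they terminate. Concatenating their paths gives the result for that variant. □

**Proof of Lemma 2.5.** Let $Z=\max_jz_j/\lambda(j)$. We have $\lambda(i)\le3^{1+|i-j|/4}\lambda(j)$ and $3^{1/4}<2$. Hence (2.1) gives $\rho_j=O(\delta Z)\lambda(j)$.

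Put $x_i=(\sigma_{(i,1)}-b_i)/\lambda_i$, so that $x_1=0$. For $i<l$, let $\zeta\lambda_i$ and $\zeta'\lambda_i$ be the masses of the pair on which $d_j=0$. Its two equations read

$$x_i+\tfrac23\zeta=12+O(\delta Z),\qquad x_i+\zeta+\tfrac23\zeta'=20+O(\delta Z).$$

Therefore

$$\zeta=18-\tfrac32x_i+O(\delta Z),\qquad \zeta'=3+\tfrac34x_i+O(\delta Z),$$

and

$$x_{i+1}=3(x_i+\zeta+\zeta'-21)=\tfrac34x_i+O(\delta Z).$$

Thus $x_i=O(\delta Z)$ uniformly in $i\le l$.

If $j$ lies in level $l$ or later, then $c_j\le b_l+32\lambda_l$. If also $z_j>0$, then $d_j\le0$ gives $\frac23z_j\le(32+O(\delta Z))\lambda_l$. Altogether $Z\le48+O(\delta Z)$. Hence $Z\le49$ for small $\delta$, and all the assertions follow. □

**Proof of Proposition 2.4.** Every iterate is $1$-regular, which gives $z_j\le49$. We make two observations about an $l$-regular iterate.

*Stability.* If the chosen index is in level $l$ or later, the whole path of Lemma 2.3 is $l$-regular. Indeed, it is so up to and including the first time that a mass in one of the earlier pairs vanishes. Lemma 2.5 shows that there is no such time.

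*Priority.* If $j$ is in level $l$ and $d_j\le-\lambda_l$, the chosen index is at least $j$. Indeed, for $i<j$, Lemma 2.5 gives $-d_i\le21\lambda(i)$. Hence, for small $\delta$,

$$-\pi_id_i\le21(3\delta)^{j-i}\pi_j\lambda_l<-\pi_jd_j.$$

We prove the following claim by downward induction on $l$. *Starting from an $l$-regular iterate at which level $l$ is empty, at least $2^{L-l+1}$ consecutive iterations choose indices in level $l$ or later, and each of them starts with $\min_jd_j\le-\lambda_L$.* The case $l=1$ is the proposition.

We follow the support in level $l$. The numerical values below are in units of $\lambda_l$, with errors $O(\delta)$. When $l=L$, statements about later levels are to be omitted.

(a) While level $l$ is empty, $d_{(l,4)}=-20$. By priority, only $(l,4)$ and later indices can be chosen. The algorithm cannot stop in this state, so eventually it chooses $(l,4)$.

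(b) The support in level $l$ is now $\{4\}$, with $z_{(l,4)}=30$ and $d_{(l,3)}=-12$. Choices in later levels do not remove $(l,4)$, because its equation fixes its mass at $30$ along their paths. For $j$ in level $l+1$ we have $d_j\ge30-21-20/3>0$, so that level is empty. Eventually $(l,3)$ is chosen.

(c) Along the path of this iteration, $z_{(l,3)}\le18$ by property 2 of Lemma 2.3. The equation for $(l,4)$ then gives $z_{(l,4)}\ge3$, so $(l,4)$ is not removed. The new iterate is $(l+1)$-regular, and level $l+1$ is still empty. The induction hypothesis supplies $2^{L-l}$ iterations in later levels.

(d) While the support in level $l$ is $\{3,4\}$, we have $d_{(l,2)}=-20$. By stability and priority, this state persists until $(l,2)$ is chosen. At the next iterate $z_{(l,2)}=30$. This makes $d_{(l,3)}$ and $d_{(l,4)}$ positive, so the support in level $l$ is $\{2\}$.

(e) The arguments in (b) and (c) now apply with $1,2$ in place of $3,4$. In the meantime $(l,3)$ and $(l,4)$ are not chosen, because their derivatives are positive. We again reach an $(l+1)$-regular iterate with level $l+1$ empty, and another $2^{L-l}$ iterations follow.

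Until $(l,1)$ is chosen, level $l$ contains an index with $d_j\le-\lambda_l$. After that, the induction hypothesis gives the required bound on $\min_jd_j$. For $l=L$, the four choices in level $L$ suffice. This proves the claim. □

Both applications use the following remark. Suppose that certain basis functions are in the support, and that their coefficients are positive in every unconstrained minimizer the algorithm can encounter. Then they are never deleted, and the derivatives in their directions vanish along every path. On the remaining coefficients, the algorithm acts exactly as it would on the quadratic obtained by minimizing over those basis functions first.

**Proof of Theorem 2.1.** Take $\delta$ from Proposition 2.4 and an integer $R\ge\max(4/\delta,3136)$. Put $N=4L$, $\tau_j=TR^{j-8L}$ and $\mathbb Y_n(\theta)=\int_0^\theta\mathbb H_n(t)\,dt$. We shall construct a sample with $\mathbb H_n(T)\ge1/2$ and

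$$\mathbb Y_n(\theta)-\mathbb H_n(T)\frac{\theta^2}{2T}=\xi\,y(\theta),\qquad\theta\in\Theta. \tag{A-1}$$

Here $y(0)=0$, $y(\tau_j)=\tau_jc_j$, and $y(\theta)=-\Omega$ at the other grid points. The positive constants $\Omega$ and $\xi$ are chosen below.

*The reduced problem.* Write $h=\alpha+\xi\sum_i2z_i\tau_i^{-2}e_{1,\tau_i}$. The optimal constant is $\alpha=(\mathbb H_n(T)-\xi\sum_iz_i)/T$. With this value, (A-1) gives

$$\xi^{-1}\nabla\varphi(h)[e_{1,\theta}]=\sum_iz_i\left\{\frac{2\langle e_{1,\tau_i},e_{1,\theta}\rangle}{\tau_i^2}-\frac{\theta^2}{2T}\right\}-y(\theta). \tag{A-2}$$

For $s\le t$ we have $\langle e_{1,s},e_{1,t}\rangle=s^2t/2-s^3/6$. Let $\tau_jd_j(z)$ denote (A-2) at $\theta=\tau_j$. The coefficient of $z_i$ in $d_j$ is

$$1-\tfrac13R^{i-j}-\frac{\tau_j}{2T}\quad(i\le j),\qquad R^{j-i}\left(1-\tfrac13R^{j-i}\right)-\frac{\tau_j}{2T}\quad(i>j).$$

Since $\tau_j/T\le R^{-N}$, condition (2.1) holds with $\pi_j=\tau_j$.

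There are finitely many unconstrained minimizers over sets consisting of $e_0$ and some of the $e_{1,\tau_j}$. Their vectors $z$ do not depend on $\Omega$, $\xi$ or $n$. Choose $\Omega$ so large that, at all of them, (A-2) is positive at every other nonzero grid point. Those points are then never selected. For small $\xi$, all these minimizers also have $\alpha>0$. Thus Proposition 2.4 applies, and all iterates, including the final one $\tilde h$, have at most $N+1$ support points.

*The accuracy.* If $d_j\le-\lambda_L$ at $h_k$, a line search along $e_{1,\tau_j}$ shows that

$$\varphi(h_k)-\varphi(\tilde h)\ge\frac{(\xi\tau_j\lambda_L)^2}{2\tau_j^3/3}\ge\frac{\xi^2\lambda_L^2}{\tau_N}.$$

If $\tilde z$ is the vector of $\tilde h$, then

$$\varphi(h_0)-\varphi(\tilde h)=-\tfrac12\nabla\varphi(h_0)[\tilde h-h_0]=\xi^2\sum_j\frac{\tilde z_jc_j}{\tau_j}\le\frac{2\cdot49\cdot32\,\xi^2}{\tau_1}.$$

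The ratio of the two excesses is at least $9^{1-L}R^{1-4L}/3136\ge R^{-5L}$.

*The sample.* Start with $X_i=T\sum_{r\le i}(n-r+1)^{-1}$, perturbed slightly to avoid the grid. Then $\mathbb H_n(t)=t/T+O(1/n)$ uniformly on $[0,T]$.

Condition (A-1) prescribes the mean of $\mathbb H_n$ over each cell $(\theta,\theta')$. The prescribed mean is $(\theta+\theta')/(2T)+O(1/n)+O(\xi)$. For small $\xi$ and large $n$, it lies strictly between $\mathbb H_n(\theta)$ and $\mathbb H_n(\theta')$. Every such mean can be attained by moving the observations within the cell, keeping them distinct. This leaves $\mathbb H_n$ unchanged outside the cell, so all cells can be adjusted at once. □

**Proof of Theorem 2.2.** Let $N=4L$. We choose small positive parameters in the following order: first $q$, then $s_1,\dots,s_N$, and later $s_0$.

*The design.* Place one observation at each odd integer $1,3,\dots,2N+1$, one at each of $1+q,2+q,\dots,2N+q$, and one at $1-s_0$. For each $j=1,\dots,N$, place two observations at $2j$, two at $2j+s_j/2$, and one at $2j+s_j$. This gives $n=8N+2$. Put

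$$A=\{1,\dots,2N\},\qquad A'=A\setminus\{1\},\qquad B=\{2j+s_j:1\le j\le N\}.$$

Identify functions with their vectors of values. Let $V_S$ be the span of the affine functions and the hinges at $S$. Let $P$ and $P'$ be the orthogonal projections onto $V_A$ and $V_{A'}$.

Let $E_0$ be the indicator of the observation at $1-s_0$. Then $s_0E_0=(1-x)_+$ differs from the hinge at $1$ by an affine function. Let $U_m=(1-|x-m|)_+$, set to zero at that observation. The space $V_A$ is spanned by $E_0,U_1,\dots,U_{2N+1}$ and does not depend on $s_0$. When $s_0=0$, the space $V_{A'}$ is spanned by $U_1+E_0,U_2,\dots,U_{2N+1}$.

For $j\ge1$, let $E_j$ be the triangle with height $1$ at $2j$ and feet $2j-1$ and $2j+s_j$. Then $s_jE_j$ differs from the hinge at $2j+s_j$ by an element of $V_A$. When $s_0=0$, this element lies in $V_{A'}$.

*The Gram matrix.* All these vectors have limits as the $s_j$ tend to zero. We first work with the limits, and let $q\to0$. On the seven observations from $2j-1+q$ to $2j+q$,

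$$E_j=(q,1,1,\tfrac12,\tfrac12,0,0),\qquad U_{2j}=(q,1,1,1,1,1,1-q),$$

and both vectors vanish elsewhere. Let $F_j$ be $E_j$ minus its projection onto $U_{2j}$. The $F_j$ have disjoint supports, and

$$\|F_j\|^2\to1,\qquad\langle F_j,U_{2j-1}\rangle\sim q/2,\qquad\langle F_j,U_{2j+1}\rangle\sim-q/2.$$

Moreover, $F_j$ is orthogonal to $E_0$ and to all the other $U_m$.

The Gram matrix of the $U_m$ is tridiagonal, with off-diagonal entries $q(1-q)$. Its diagonal entries tend to $6$ for even $m$, to $2$ for odd $m<2N+1$, and to $1$ for $m=2N+1$. For $m\le m'$, the $(m,m')$ entry of its inverse is therefore asymptotic to $(-q)^{m'-m}$ divided by the product of the diagonal entries from $m$ to $m'$. For $V_{A'}$, the first diagonal limit is $3$ instead of $2$.

Put $r=q^2/12$ and $G_{ij}=\langle(I-P)E_i,E_j\rangle=\langle(I-P)F_i,F_j\rangle$. Keeping the terms of lowest order in $q$ gives

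$$G_{jj}\to1,\qquad G_{ij}\sim\tfrac32r^{|i-j|}\quad(i\ne j),\qquad\langle(I-P')E_0,E_j\rangle\sim-\tfrac q6r^{j-1}. \tag{A-3}$$

Define

$$d_j(z)=\tfrac23\sum_iG_{ij}r^{i-j}z_i-c_j.$$

By (A-3), the coefficient of $z_i$ tends to $1$, $2/3$ or $0$ according as $i<j$, $i=j$ or $i>j$. Fix $q$ small, and then take $s_1,\dots,s_N$ small. The error bound in (2.1) then holds, and the last inner products in (A-3) are negative at $s_0=0$.

Choose the ratios $s_j/s_{j+1}$ small enough that $\pi_j=\frac32s_jr^j$ satisfies (2.1). The hinges at $A\cup B$ have norms between $1/2$ and $n^{3/2}$, so we can ensure this for the normalized rule as well.

*The responses.* Let $y^0$ be the vector in the span of the $(I-P)E_j$ with $\langle y^0,E_j\rangle=\frac32r^jc_j$ for $1\le j\le N$. For the moment, allow knots only in $A\cup B$, and put

$$y=y^0+\Omega_0E_0+\Omega_1\sum_{m\in A'}(x-m)_+.$$

At the fit $Py+\sum_ir^iz_i(I-P)E_i$, the derivative along the hinge at $2j+s_j$ is $\pi_jd_j(z)$. The coefficient of that hinge is a positive multiple of $z_j$.

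Choose $\Omega_0$ large, and then $\Omega_1$ large, so that the following two statements hold.

(i) For every $S\subseteq B$ and $0<s_0\le1$, the least squares fit in $V_{A\cup S}$ has positive coefficients on $A$. Indeed, $y^0$ contributes $O(1)$ to those on $A'$ and $O(1/s_0)$ to the one at $1$. The other terms contribute $\Omega_1$ and $\Omega_0/s_0$, respectively.

(ii) When $s_0=0$, the fit in $V_{A'}$ has positive coefficients on $A'$ and positive derivatives on $B$. The second assertion follows from the sign of the last term in (A-3).

*The first iterations.* At $s_0=0$, statement (ii) identifies the unique convex fit with knots in $A'\cup B$. It also shows that, for every other subset $S\subseteq A'\cup B$, the fit in $V_S$ has a negative coefficient or a negative derivative at a point of $A'\cup B$.

By continuity, these finitely many negative quantities stay bounded away from zero for small $s_0>0$. The derivative along the hinge at $1$ is $O(s_0)$ at all these fits. Fix $s_0$ small enough. The algorithm then neither stops nor chooses the knot $1$ until its support is exactly $A'$.

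At that iterate the derivatives on $B$ are positive, while the derivative at $1$ is $-s_0\Omega_0\|(I-P')E_0\|^2<0$. So $1$ is chosen, and the next iterate is $Py$, which corresponds to $z=0$. By (i) and Proposition 2.4, at least $2^L$ iterations follow.

*The remaining design values.* By linear independence, there is a vector orthogonal to $V_{A\cup B}$ whose inner product with every remaining hinge is $-1$. Add a large multiple of it to $y$. This changes none of the finitely many fits considered above, and makes the derivative along every remaining hinge positive at all of them. Those hinges are therefore never chosen. □

**Proof of Lemma 3.2.** Consider a finite set $S$ of basis functions, with knots $\tau_1<\dots<\tau_p$ on the left and $\eta_1<\dots<\eta_q$ on the right. Put $\tau_0=0$ and $\eta_{q+1}=T$. The *sites* of $S$ are, in order,

$$\tau_0,\ \dots,\ \tau_{p-1},\ [\tau_p,\eta_1],\ \eta_2,\ \dots,\ \eta_{q+1}.$$

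The span of $S$ consists of the continuous functions which are constant on the central site and affine between consecutive sites. The central value must be zero if $e_0\notin S$. Such a function equals $\sum_i\beta_iB_i$, where $\beta_i$ is its value on site $i$, and $B_i$ is the tent equal to $1$ on that site and $0$ on the others.

Let $\mathcal C$ be the cone of all $z\in V$ with two properties. Each coefficient of $z$ is zero or has the sign of the corresponding coefficient of $u$. Each value $z(t)$ is zero or has the sign of $u(t)$. It suffices to impose the second condition at $0$, $T$, and the knots and isolated zeros of $u$. Hence $\mathcal C$ is a pointed polyhedral cone. Write $u=\sum_mz_m$, with each $z_m$ on an extreme ray. This sum is conformal, and $\sum_m|z_m|=|u|$.

Let $z$ be one of these terms, and write $z=\sum_i\beta_iB_i$ using the sites of its own support. Suppose that $\beta_i\beta_{i+1}\ge0$, and put $z^\circ=\sum_{j\le i}\beta_jB_j$. The support of $z^\circ$ is contained in that of $z$, and $z^\circ(t)$ lies between $0$ and $z(t)$ for every $t$. Thus $z\pm\epsilon z^\circ\in\mathcal C$ for small $\epsilon$. By extremality $z^\circ$ is a multiple of $z$, which forces $z^\circ=0$ or $z^\circ=z$.

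It follows that the nonzero $\beta_i$ are consecutive and alternate in sign. A knot belonging to site $i$ has a negative coefficient in $B_i$, nonnegative coefficients in $B_{i\pm1}$, and zero coefficient in the other tents. Only the central tent involves $e_0$. The sum $z=\sum_i\beta_iB_i$ is therefore conformal.

It remains to bound $F=\sum_m\hat z_m$, where $\hat z=\sum_i|\beta_i|B_i$. Let $\mathcal MF(t)$ be the supremum of the $w$-averages of $F$ over intervals of positive measure containing $t$. For any measure on the line, $\mathcal M$ has weak type $(1,1)$ with constant $2$, since a finite family of intervals has a subcover of multiplicity at most two. The usual interpolation argument gives $\|\mathcal MF\|\le4\|F\|$.

The ends of the sites of $z$ cut $[0,T]$ into closed intervals $J$ on which $z$ is affine and $\hat z\le\max_J|z|$. Each point lies in at most two of them. By (3.1),

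$$\int\hat zF\,dw\le\kappa\sum_J\int_J|z|\,dw\cdot\frac{\int_JF\,dw}{w(J)}\le2\kappa\int|z|\,\mathcal MF\,dw.$$

Summing over $m$ gives $\|F\|^2\le2\kappa\int|u|\,\mathcal MF\,dw\le8\kappa\|u\|\,\|F\|$. □

**Proof of Lemma 3.3.** Let $u$ have $K_1$ positive coefficients among the $e_{1,\tau}$ and $K_2$ among the $e_{2,\eta}$. Take the decomposition of Lemma 3.2. By conformality, the feet of its positive terms and the ends of the tops of its negative terms lie at these points, or at $0$ or $T$. We regroup the terms in four classes.

*Negative lateral terms.* Grouping by type and top gives at most $K_1+K_2+2$ dips.

*Positive lateral terms with one foot.* Grouping by type and foot gives at most $K_1+K_2$ bumps.

*Positive lateral terms with two feet.* Let $Q$ be the sum of the left ones, extended by zero to the real line. It is nonnegative, has compact support, and has at most $K_1+1$ convex kinks. If $Q\ne0$, there are consecutive convex kinks $s<s'$ with a concave kink between them.

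Let $b$ equal $Q$ minus its chord on $[s,s']$, and zero elsewhere. This is a positive combination of left tents with feet $s,s'$. Subtract $\lambda b$ from $Q$, where $\lambda\le1$ is the largest number which leaves the slope changes at $s$ and $s'$ nonnegative. The remainder is nonnegative, and the splitting is conformal.

This operation either removes a convex kink or removes all the concave kinks in $(s,s')$. Consider the number of convex kinks plus the number of gaps between them which contain a concave kink. It starts at no more than $2K_1+1$, decreases at each operation, and is at least $3$ while the remainder is nonzero. Hence at most $2K_1$ operations exhaust $Q$.

Divide each resulting term in two, according to the half of $[s,s']$ in which the tops lie. Treating the right tents in the same way gives at most $4(K_1+K_2)$ bumps.

*Central terms.* These all have the sign of $u(a)$, the coefficient of $e_0$. Suppose that they are positive. Group their restrictions to $[0,a]$ by left foot, which gives at most $K_1+2$ classes, allowing for a foot at $0$ and for no foot. Likewise, their restrictions to $[a,T]$ fall into at most $K_2+2$ classes. On each side, the values at $a$ of the class sums add up to $u(a)$.

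There is a nonnegative matrix with these two lists as its margins and at most $K_1+K_2+3$ nonzero entries. For each such entry, scale the corresponding left and right class sums to take that value at $a$, and join them. The resulting functions are bumps. They have the same sum as the original central terms, and the decomposition remains conformal. If the central terms are negative, group by the ends of the tops instead, obtaining no more than this number of dips.

The total is at most $7(K_1+K_2)+5$. Regrouping has not changed the sum $F$ of the absolute values of the terms. Hence

$$\sum_r\|v_r\|^2\le\Big\|\sum_r|v_r|\Big\|^2=\|F\|^2\le64\kappa^2\|u\|^2.\qquad\square$$

**Proof of Lemma 3.4.** We use the construction called the shadow of an atom in [BJ], and include its short proof. Suppose that $0\le\gamma\le\nu$ and $\gamma\ne0$, and let $I$ be the convex hull of the support of $\gamma$. Slide a block of $\nu|_I$ with the same mass as $\gamma$ from the left end of $I$ to the right. Its mean varies continuously, starts at or below that of $\gamma$, and ends at or above it. Hence some block $\bar\gamma$ has the same mass and mean as $\gamma$.

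If $[s,s']$ is the convex hull of the support of $\bar\gamma$, then $\gamma-\bar\gamma$ is nonpositive on $(s,s')$ and nonnegative outside $[s,s']$. Given a convex $f$, subtract its secant through $s$ and $s'$, or a supporting line if $s=s'$. This shows that

$$\int f\,d\bar\gamma\le\int f\,d\gamma. \tag{A-4}$$

Now let $\gamma$ record the absolute values of the negative coefficients of $v$ among the $e_{1,\tau}$. Since $h+v\in\mathcal K$, we have $\gamma\le\nu$. Replace $\gamma$ by $\bar\gamma$, which adds to $v$ the function

$$t\mapsto\int(\tau-t)_+\,d(\gamma-\bar\gamma)(\tau).$$

This function is nonnegative by (A-4), and it vanishes outside $I$. Do the same on the right of $a$, omitting a side with no negative coefficients. Call the result $\bar v$.

Apart from $e_0$, a bump or dip has at most two positive coefficients. Thus $\bar h=h+\bar v$ is an exchange of $h$. Also $\bar v-v$ lies in the span of the support of $h$, so stationarity gives $\nabla\varphi(h)[\bar v]=\nabla\varphi(h)[v]$. It remains to show that

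$$\|\bar v\|^2\le16\kappa^2\|v\|^2. \tag{A-5}$$

By symmetry, we check the pointwise bounds below only on $[0,a]$.

*Dips.* Let $v$ be a left or central dip, and let $t_0$ be the left end of its top. If $t_0>0$, then $\bar v$ is concave on $[0,t_0]$ and agrees with $v$ near $0$. There $v(0)=0$ and $v\le0$, so $\bar v\le0$ on $[0,t_0]$. On $[t_0,a]$, we have $\bar v=v$ for a central dip and $\bar v(t)=-\int(\tau-t)_+\,d\bar\gamma\le0$ for a left dip. Hence $v\le\bar v\le0$, which gives (A-5).

*Bumps.* Let $J$ be the closure of $\{v>0\}$. Then $\bar v\ge0$, and $\bar v$ vanishes outside $J$. We claim that $\bar v\le2\max v$.

For a lateral bump with one foot, $\bar v=v$. For a central bump, $\bar v(t)=v(a)-\int(\tau-t)_+\,d\bar\gamma\le v(a)$ on $J\cap[0,a]$. For a left bump with feet $s<s'$,

$$v(t)=\int\frac{(t\wedge\tau-s)(s'-t\vee\tau)}{s'-s}\,d\gamma(\tau),\qquad s\le t\le s',$$

and $\bar v$ has the same form with $\bar\gamma$. If the tops lie in the left half, then

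$$\bar v\le\int(\tau-s)\,d\bar\gamma=\int(\tau-s)\,d\gamma=2v\Big(\frac{s+s'}2\Big).$$

If they lie in the right half, use $s'-\tau$ in place of $\tau-s$. This proves the claim.

The function $v$ is concave on $J$ and attains its maximum at a point of $\Theta$. Apply (3.1) to its chords on either side of that point. This gives

$$w(J)\max v\le2\kappa\int v\,dw\le2\kappa\,w(J)^{1/2}\|v\|.$$

Therefore $\|\bar v\|^2\le4w(J)(\max v)^2\le16\kappa^2\|v\|^2$, which is (A-5). □

**Proof of Theorem 3.1.** Write $h=h_k$ and $\Delta=\varphi(h)-\varphi(g)$. The criterion never increases, so we may assume that $\Delta>0$. The function $u=g-h$ has at most $K$ positive coefficients, and

$$-\nabla\varphi(h)[u]=\Delta+\tfrac12\|u\|^2.$$

Decompose $u=\sum_rv_r$ by Lemma 3.3, and put $\lambda=2^{-10}\kappa^{-4}$. Since $\kappa\ge1$, (3.2) shows that Lemma 3.4 applies to each $\lambda v_r$. It gives exchanges $\bar h_r$ with

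$$\sum_r\{\varphi(h)-\varphi(\bar h_r)\}\ge\lambda\left(\Delta+\tfrac12\|u\|^2\right)-512\kappa^4\lambda^2\|u\|^2=\lambda\Delta.$$

There are at most $7K+5$ terms, so one of these exchanges lowers $\varphi$ by at least $\lambda\Delta/(8(K+1))$. Step 1 achieves at least half of this decrease, and Step 2 does not increase $\varphi$. Hence

$$\varphi(h_k)-\varphi(h_{k+1})\ge\frac{\Delta}{2^{14}\kappa^4(K+1)}.\qquad\square$$
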